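# On the Price of Linear Feedback in Control with Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much is lost by using linear feedback to control a linear system with Gaussian noise and a non-quadratic cost. Let $d$ be the joint dimension of state and action, and measure performance by the long-run $L^p$ average of an arbitrary norm. For every fixed $p>1$, a static linear gain is within a factor $O(\log d)$ of the optimal nonlinear policy. The factor does not depend on the system, and it is tight. At $p=1$, the worst-case factor jumps to between $\sqrt{d/\log d}$ and $\sqrt d$, up to constants, even for the square root of a quadratic cost. Such a gap requires exponentially poor conditioning. For general even convex costs of at most quadratic growth, nonlinear feedback is worth at most a logarithmic factor in the noise amplitude. These results turn regret bounds against linear policies into approximation guarantees against all policies.

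## 1 Introduction

Linear feedback is the standard benchmark for learning to control a linear dynamical system. For quadratic costs this loses nothing, since the optimal policy is linear (Kalman, 1960). For other convex costs, the optimal policy can be very complicated (Bemporad et al., 2002), and efficient algorithms are typically analyzed through their regret against linear policies (Agarwal et al., 2019a,b; Plevrakis and Hazan, 2020; Cassel et al., 2022). How far this benchmark is from the true optimum has remained open. The same question arises for linear decision rules in stochastic programming, where the loss is usually estimated numerically for each instance (Shapiro and Nemirovski, 2005; Kuhn et al., 2011).

For the root-mean-square value of a norm, there is an elementary bound. Replace the unit ball by its John ellipsoid and solve the resulting linear quadratic regulator (LQR). This loses a factor $\sqrt d$, and we know of no better general guarantee. In two-stage *robust* optimization, a square-root loss is essentially unavoidable (Bertsimas and Goyal, 2012).

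We show that, under Gaussian noise, the correct answer is logarithmic. The part of a policy that is linear in the noise is again a feasible policy, and Pisier's $K$-convexity inequality controls its cost. This argument breaks down for costs of linear growth, and so does the conclusion. We treat that case by a separate duality argument.

❶ **Near-Optimality of Linear Feedback:** Theorem 1 converts a nonlinear policy into one static gain that is $O(\log d)$-competitive with it for all norms simultaneously. Theorem 2 gives a dimension-free version for even convex costs.

❷ **Guarantee for Lipschitz Norm Costs:** Theorem 3 covers $p=1$, with an additional term that is the square root of the logarithm of a condition number. Corollary 1 derives a learning guarantee against all policies.

❸ **Tightness and a Transition at $p=1$:** Theorems 4 and 5 show that both terms are necessary. In particular, taking the square root of the LQR stage cost can make linear feedback polynomially suboptimal.

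❹ **Necessity of Symmetry:** Proposition 1 shows that the logarithmic guarantees fail for convex costs that are not even.

## 2 Background

**Notation.** The Euclidean norm is $|\cdot|$. An arbitrary norm on $\mathbb R^d$ is $\|\cdot\|$, and its dual is $\|\cdot\|_*$. The conjugate exponent of $p$ is $q=p/(p-1)$, with $q=\infty$ for $p=1$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

### 2.1 Stochastic Control with Convex Costs

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,$$
where $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. Write $z_t=(x_t,u_t)$ and $d=n+m\ge2$.

**Assumption 1 (System).** The pair $(A,B)$ is stabilizable, and $w_t=W^{1/2}g_t$, where $W\succ0$ and the $g_t$ are independent standard Gaussian vectors.

A *policy* $\pi$ chooses $u_t$ as any measurable function of the history and a random seed independent of the noise. It may vary with time. For a convex cost $c:\mathbb R^d\to[0,\infty)$, define
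$$J_c(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,c(z_t).$$
For a given norm and $1\le p<\infty$, we write $J_p(\pi)=J_{\|\cdot\|^p}(\pi)^{1/p}$.

### 2.2 Linear Policies

A gain $K$ defines the policy $u_t=Kx_t$. It is *stabilizing* if $A_K=A+BK$ has spectral radius below one. Its cost is then $\mathbb E\,c(z^K)$, where
$$z^K=(x,Kx),\qquad x\sim\mathcal N(0,\Sigma_K),\qquad \Sigma_K=A_K\Sigma_KA_K^\top+W.$$

**Definition 1 (Price of Linear Feedback).** Let $\mathrm{OPT}_p=\inf_\pi J_p(\pi)$, and let $\mathrm{LIN}_p$ be the infimum of $J_p$ over stabilizing gains. The price $\rho_p(d)$ is the supremum of $\mathrm{LIN}_p/\mathrm{OPT}_p$ over all systems and norms of dimension at most $d$.

### 2.3 The Gaussian Projection

For an $\mathbb R^d$-valued function $F$ of a standard Gaussian vector $g$, its *linear part* is
$$\Pi F=\mathbb E[Fg^\top]\,g.$$

**Definition 2 ($K$-Convexity Constant).** The constant $\mathcal K$ of a norm is the smallest number such that $\mathbb E\|\Pi F\|^2\le\mathcal K^2\,\mathbb E\|F\|^2$ for all $F$ and all dimensions of $g$.

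The next lemma is Pisier's (1980) inequality and its standard consequences. We include a proof, following Bourgain and Milman (1987), because we need the decomposition in (i).

**Lemma 1.**

**(i)** *For $F\in L^2$ and an integer $\ell\ge1$, we can write $\Pi F=2\ell(F_1+F_2)$, where $\mathbb E\,c(F_1)\le\mathbb E\,c(F)$ for every even convex $c$, and $\mathbb E|MF_2|^2\le4^{-\ell-1}\mathbb E|MF|^2$ for every matrix $M$.*

**(ii)** *A norm and its dual have the same constant, and $\mathcal K\le3\lceil\frac12\log_2d\rceil$.*

**(iii)** *For $1<p<\infty$ and $F\in L^p$,*
$$(\mathbb E\|\Pi F\|^p)^{1/p}\le\big(\mathcal K+\sqrt{\max(p,q)}\big)(\mathbb E\|F\|^p)^{1/p}.$$

*Proof.* See Appendix A.1.

**Theoretical Challenges.** First, the linear part of a policy varies with time and has unbounded memory, whereas we want one static gain. Second, $\Pi$ is unbounded on $L^1$, so Lemma 1 says nothing about policies that act rarely and strongly when $p=1$. Third, a lower bound must exclude every gain, not only the one obtained by projection.

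## 3 Near-Optimality of Linear Feedback

### 3.1 Linearizing a Policy

**Lemma 2 (Linearization).** *Suppose $J_{p_0}(\pi)<\infty$ for some $p_0>1$. There are a stabilizing gain $K(\pi)$ and a sequence of functions $F_T$ of standard Gaussian vectors such that, for every convex $c\ge0$,*
$$\limsup_T\mathbb E\,c(F_T)\le J_c(\pi),\qquad \mathbb E\,c(z^{K(\pi)})\le\limsup_T\mathbb E\,c(\Pi F_T).$$

*Proof.* See Appendix A.2.

**Remark 1.** The proof removes time dependence by averaging responses to the noise. A Gaussian expectation of a convex function is convex in a linearly parameterized scale factor, a property that other parameterizations can lose (Domke, 2020; Kim et al., 2023). Averaging covariances instead can inflate an expected $\ell_1$ norm by $\sqrt d$.

### 3.2 Norm Costs with Superlinear Growth

**Theorem 1.** *Let $\pi$ be as in Lemma 2. For every norm and every $1<p<\infty$, the gain $K(\pi)$ satisfies*
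$$J_p(K(\pi))\le\big(\mathcal K+\sqrt{\max(p,q)}\big)\,J_p(\pi).$$
*In particular, $\rho_p(d)\lesssim\log d+\sqrt{\max(p,q)}$.*

*Proof.* Apply Lemma 2 to $c=\|\cdot\|^p$ and use Lemma 1(iii). ∎

**Remark 2.** Common norms have smaller constants (see Pisier, 1989). If $M$ has $N$ rows, then $\mathcal K\lesssim\sqrt{\log 2N}$ for the norms $\|Mz\|_1$ and $\|Mz\|_\infty$. For $\|Mz\|_r$ with $1<r<\infty$, the constant is bounded in terms of $r$ alone.

### 3.3 General Even Costs

Without homogeneity, we compare noise levels. Note that $\mathbb E\,c(z^K/\Lambda)$ is the cost of $K$ when the noise is divided by $\Lambda$.

**Theorem 2.** *Suppose $J_{|\cdot|^2}(\pi)\le R^2$. Let $c$ be even and convex, with $0\le c(z)\le G(|z|+|z|^2)$. For every integer $\ell\ge1$,*
$$\mathbb E\,c\big(z^{K(\pi)}/(4\ell)\big)\le J_c(\pi)+G(R+R^2)\,2^{-\ell}.$$

*Proof.* See Appendix A.2.

Thus, reducing the noise by a factor $O(\log(2+G(R+R^2)/\epsilon))$ lets a static gain match $\pi$ up to $\epsilon$.

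### 3.4 Norm Costs with Linear Growth

Online control often assumes Lipschitz costs, which corresponds to $p=1$. Define the condition number
$$\tau=\frac{2\,\mathrm{LIN}_1^2}{\alpha^2\lambda_{\min}(W)},\qquad\text{where}\quad\alpha=\min_{|z|=1}\|z\|.$$
It controls the mixing time of the best gain.

**Theorem 3.** *For every system and every norm,*
$$\mathrm{LIN}_1\lesssim\min\Big\{\sqrt d,\ \mathcal K+\sqrt{\log(d\tau)}\Big\}\,\mathrm{OPT}_1 .$$

*Proof.* See Appendix A.3.

The optimality condition of the best gain supplies a Gaussian dual process. To bound an $L^1$ cost from below, however, the dual process must be bounded. We switch off its driving noise whenever its future could become large. This preserves dual feasibility exactly and retains a constant fraction of the dual value.

**Learning Against All Policies.** Call $A$ *$(\kappa,\gamma)$-strongly stable* if $A=QA_0Q^{-1}$ with $\|A_0\|_{\rm op}\le1-\gamma$ and $\|Q\|_{\rm op},\|Q^{-1}\|_{\rm op}\le\kappa$.

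**Corollary 1.** *Let $W=I$, let $A$ be $(\kappa,\gamma)$-strongly stable, let $\|B\|_{\rm op}\le\beta$, and let the cost be a known $1$-Lipschitz norm. Given these parameters and $\alpha$, but not $(A,B)$, a polynomial-time algorithm achieves, with high probability,*
$$\sum_{t<T}\|z_t\|\lesssim\Big(\log d+\sqrt{\log\tfrac{\kappa}{\alpha\gamma}}\Big)\,T\cdot\mathrm{OPT}_1+\widetilde O(\sqrt T).$$
*This holds for $T$ above a polynomial threshold, and $\widetilde O$ hides polynomial factors in $d,\kappa,\beta,1/\gamma,1/\alpha$ and $\log T$.*

*Proof.* See Appendix A.3.

## 4 Limits of Linear Feedback

### 4.1 The Logarithm Is Necessary

The first lower bound adapts Bourgain's (1984) example for Pisier's inequality.

**Theorem 4.** *For each $n\ge2$, there are a system and a norm with $d\le e^{O(\sqrt n)}$ such that $\mathrm{LIN}_p\ge\sqrt{2n/\pi}$ and $\mathrm{OPT}_p\lesssim\sqrt p$ for all $p\ge1$.*

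*Proof.* See Appendix A.4.

### 4.2 The Transition at $p=1$

The second construction consists of $k$ slowly diverging oscillators with shared actuators. A nonlinear policy concentrates its effort at the rare times when their phases align, correcting many oscillators at once. A linear policy has Gaussian actions and cannot concentrate its effort in this way.

**Theorem 5.** *For all integers $k,b\ge1$, there are a system and a norm with $d=2kb+2^b$ such that, for $1\le p\le2$,*
$$\frac{\mathrm{LIN}_p}{\mathrm{OPT}_p}\gtrsim2^{-k/q}\sqrt{\frac{kb}{b+\log k}}.$$
*If $b=1$, the norm is within a universal factor of $\sqrt{|u|^2+\delta|x|^2}$ for some $\delta>0$. If $b=\lceil\log_22k\rceil$, then $\log\tau\lesssim k$.*

*Proof.* See Appendix A.4.

**Remark 3.** For the cost $|u|^2+\delta|x|^2$, linear feedback is optimal. For its square root, the case $b=1$ gives a loss of order $\sqrt{d/\log d}$ with only two inputs. The other case shows that the term $\sqrt{\log\tau}$ in Theorem 3 is sharp.

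**Main Result.** Combining the upper and lower bounds gives the price of linear feedback.

**Corollary 2.** *For every fixed $p>1$, we have $\rho_p(d)=\Theta(\log d)$. Uniformly over $1\le p\le2$,*
$$\log d+\sqrt{\min\{q,\ d/\log d\}}\ \lesssim\ \rho_p(d)\ \lesssim\ \log d+\sqrt{\min\{q,\ d\}}.$$

*Proof.* See Appendix A.4.

**Remark 4.** The lower bounds also apply to stabilizing time-invariant affine controllers with memory. Removing the mean of a Gaussian cannot increase an even convex cost. The stationary covariance of such a controller satisfies equation (2) below, so a static gain does at least as well.

### 4.3 Symmetry Is Necessary

**Proposition 1.** *For each $n$, there are a system with $d=\binom{n+2}2$ and a positively homogeneous convex cost with $|z|\le c(z)\le3(n+1)|z|$ such that every policy $u=Kx+u^0$ costs at least $\sqrt{2n/\pi}$ times the optimum.*

*Proof.* See Appendix A.4.

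## 5 Discussions

**Conclusions.** Under Gaussian noise, linear feedback is a logarithmic approximation to optimal control for every norm cost of superlinear growth. For linear growth, this remains true on polynomially conditioned problems but fails in general.

**Related Works.** Wang and Boyd (2009) and Kuhn et al. (2011) compute lower bounds for individual stochastic control and programming problems. Before its noise is switched off, our certificate in Theorem 3 is a dual linear decision rule in the sense of the latter. Approximation ratios for affine policies are known in two-stage robust optimization (Bertsimas and Goyal, 2012), including logarithmic ratios for budgeted uncertainty (El Housni and Goyal, 2021). Those results concern a worst-case objective and a single recourse decision. The separation of Witsenhausen (1968) comes from restricted information, whereas our controllers observe the full state.

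On the technical side, the one-step case of Theorem 1 amounts to the classical use of $K$-convexity to lift Gaussian series through a quotient map. Iyer et al. (2020) give an exposition of Pisier's inequality and Bourgain's example. Theorem 5 uses classical interpolation by Riesz products (Zygmund, 1959).

**Limitations.** We assume **(i)** linear dynamics, **(ii)** Gaussian noise, and **(iii)** finite, even costs. In particular, hard constraints are excluded.

**Open Problems.** Our bounds match up to constants for $2\le q\le d/\log d$. At $p=1$, a factor $\sqrt{\log d}$ remains, and we expect the lower bound to be the correct one.

**Conjecture 1.** $\rho_1(d)=\Theta(\sqrt{d/\log d})$.

## Appendix A: Proofs

### A.1 Auxiliary Lemmas

We use two standard Gaussian facts.

**(G1)** If $Y,Y'$ are centered Gaussian vectors with $\operatorname{Cov}Y\preceq\operatorname{Cov}Y'$, then $\mathbb E\,c(Y)\le\mathbb E\,c(Y')$ for convex $c$.

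**(G2)** A nonnegative $\sigma$-Lipschitz function $\phi$ of a standard Gaussian vector satisfies $\operatorname{Var}\phi\le\sigma^2$ and $(\mathbb E\phi^r)^{1/r}\le\mathbb E\phi+\sigma\sqrt r$ for $r\ge2$. For $H$ such functions, $\mathbb E\max_j\phi_j\le\max_j\mathbb E\phi_j+\sigma\sqrt{2\log H}$.

**Proof of Lemma 1.**

*Proof of (i).* Bernstein's inequality gives $|f'(0)|\le2\ell\max_{[-1/2,1/2]}|f|$ for polynomials of degree at most $\ell$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation at most $2\ell$, with $\int f\,d\nu=f'(0)$ for all such $f$. With $g'$ an independent copy of $g$, let
$$U_sF(g)=\mathbb E_{g'}F\big(sg+\sqrt{1-s^2}\,g'\big),\qquad F_1=\frac1{2\ell}\int U_sF\,d\nu(s),\qquad F_2=\frac{\Pi F}{2\ell}-F_1.$$
The function $F_1$ is an average of $0$ and the functions $\pm U_sF$. An even convex function is minimized at zero, so Jensen's inequality gives $\mathbb E\,c(F_1)\le\mathbb E\,c(F)$.

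The operator $U_s$ multiplies the Hermite component of degree $j$ by $s^j$. Hence the map $F\mapsto F_2$ annihilates degrees $j\le\ell$ and multiplies degree $j>\ell$ by a scalar of modulus at most $2^{-j}$. Orthogonality gives the second bound.

*Proof of (ii).* The duality statement follows from $\mathbb E\langle\Pi F,F'\rangle=\mathbb E\langle F,\Pi F'\rangle$. John's theorem gives $M$ with $|Mz|\le\|z\|\le\sqrt d\,|Mz|$. By (i), $\mathcal K\le2\ell(1+\sqrt d\,2^{-\ell-1})$. Take $\ell=\lceil\frac12\log_2d\rceil$.

*Proof of (iii).* Let $p\ge2$. By Bessel's inequality, $g\mapsto\|\Pi F(g)\|$ has Lipschitz constant
$$\sup_{\|y\|_*\le1}\big|\mathbb E[\langle y,F\rangle g]\big|\le(\mathbb E\|F\|^2)^{1/2}.$$
Its mean is at most $\mathcal K(\mathbb E\|F\|^2)^{1/2}$, so (G2) proves the claim. For $p<2$, apply this to the dual norm with exponent $q$ and use duality. ∎

### A.2 Linearization

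**Proof of Lemma 2.**

*Step 1: Averaging over time.* Write $\mathbb E[z_t\mid g_0,\dots,g_{t-1}]=\bar z_t(g_{t-1},\dots,g_0)$. For independent standard Gaussian vectors $h_1,h_2,\dots$ in $\mathbb R^n$, set
$$F_T=\frac1T\sum_{t<T}\bar z_t(h_1,\dots,h_t).$$
Jensen's inequality gives $\mathbb E\,c(F_T)\le T^{-1}\sum_{t<T}\mathbb E\,c(z_t)$. This proves the first inequality, along any subsequence.

*Step 2: The limiting response.* For $1\le j<T$, the coefficient of $h_j$ in $\Pi F_T$ is
$$\Phi_{j,T}=\frac1T\sum_{t=j}^{T-1}\mathbb E[z_tg_{t-j}^\top].$$
Let $X_{j,T}$ denote its first $n$ rows. Since $g_t$ is independent of $z_t$ and of earlier noise, the dynamics give
$$X_{1,T}=(1-1/T)W^{1/2},\qquad [A\ B]\,\Phi_{j,T}=X_{j+1,T}+\tfrac1T\mathbb E[x_Tg_{T-1-j}^\top].$$

The Cesàro means of $\mathbb E|z_t|^{p_0}$ are bounded. We can therefore restrict $T$ to a subsequence on which $\mathbb E|x_T|^{p_0}$ is bounded. By Hölder's inequality, the last term above tends to zero, and the $\Phi_{j,T}$ are bounded. Pass to a diagonal subsequence on which $\Phi_{j,T}\to\Phi_j$ for every $j$. The limits satisfy
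$$X_1=W^{1/2},\qquad X_{j+1}=[A\ B]\,\Phi_j.\tag{1}$$

Let $Y_r=\sum_{j\le r}\Phi_jh_j$. By Fatou's lemma and Jensen's inequality,
$$\mathbb E\,c(Y_r)\le\liminf_T\mathbb E\,c\Big(\sum_{j\le r}\Phi_{j,T}h_j\Big)\le\limsup_T\mathbb E\,c(\Pi F_T).$$
For $c=|\cdot|^{p_0}$, the right side is finite by Lemma 1(iii). The Gaussian vectors $Y_r$ thus have bounded covariances, so $S=\sum_j\Phi_j\Phi_j^\top$ is finite and $Y_r\to Y\sim\mathcal N(0,S)$ almost surely. Another application of Fatou's lemma gives $\mathbb E\,c(Y)\le\limsup_T\mathbb E\,c(\Pi F_T)$ for every $c$.

*Step 3: Extracting a gain.* This step is the covariance argument of Cohen et al. (2018). By (1),
$$S_{xx}=W+[A\ B]\,S\,[A\ B]^\top.\tag{2}$$
Set $K=S_{ux}S_{xx}^{-1}$ and $E_K=\begin{bmatrix}I\\K\end{bmatrix}$. The Schur complement gives $S\succeq E_KS_{xx}E_K^\top$. Hence $S_{xx}\succeq W+A_KS_{xx}A_K^\top$, and iteration yields
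$$S_{xx}\succeq\sum_{j\ge0}A_K^jW(A_K^\top)^j.$$
Since $W\succ0$, the gain is stabilizing and $\Sigma_K\preceq S_{xx}$. Therefore $\operatorname{Cov}z^K\preceq S$, and (G1) finishes the proof. ∎

**Proof of Theorem 2.** For $F\in L^2$, Lemma 1(i) gives $\Pi F/(4\ell)=(F_1+F_2)/2$. By convexity and the growth bound,
$$\mathbb E\,c\big(\Pi F/(4\ell)\big)\le\tfrac12\mathbb E\,c(F)+\tfrac G2\Big(2^{-\ell-1}(\mathbb E|F|^2)^{1/2}+4^{-\ell-1}\mathbb E|F|^2\Big).$$
Apply this to the sequence in Lemma 2. Use the first inequality of that lemma for $c$ and $|\cdot|^2$, and the second for $c(\cdot/(4\ell))$. ∎

### A.3 Norm Costs with Linear Growth

**Proof of Theorem 3.**

*Step 1: The best gain.* Replace the norm by one that is continuously differentiable away from zero and lies between $\|\cdot\|$ and $1.1\|\cdot\|$. This changes $\mathrm{LIN}_1$, $\mathrm{OPT}_1$ and $\mathcal K$ by at most a factor $1.1$. Keep the original values of $\alpha$ and $\tau$.

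Every stabilizing gain satisfies
$$J_1(K)^2\ge\tfrac2\pi\alpha^2\lambda_{\max}(\operatorname{Cov}z^K).\tag{3}$$
Since $\Sigma_K\succeq W$, both $K$ and $\Sigma_K$ are bounded on each sublevel set of $J_1$. The Lyapunov equation then keeps the spectral radius of $A_K$ away from one. Sublevel sets are therefore compact, and a minimizer $K$ exists.

Write $\Sigma=\Sigma_K$ and $|\xi|_\Sigma=|\Sigma^{-1/2}\xi|$. As $1.1^2\pi/2<2$, inequality (3) gives $\Sigma\preceq\tau W$. In particular, $\tau\ge1$. Thus $A_K\Sigma A_K^\top\preceq(1-1/\tau)\Sigma$, or equivalently,
$$|A_K\xi|_\Sigma\le\sqrt{1-1/\tau}\;|\xi|_\Sigma.\tag{4}$$

*Step 2: The optimality condition.* Let $z=E_Kx$ be stationary under $K$, and let $y$ be the gradient of the norm at $z$. Almost surely, $\|y\|_*=1$ and $\langle y,z\rangle=\|z\|$. Define
$$D=\begin{bmatrix}D_x\\D_u\end{bmatrix}=\mathbb E[yx^\top]\Sigma^{-1},\qquad Q=E_K^\top D,\qquad P=\sum_{j\ge0}(A_K^\top)^jQA_K^j.$$
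The function $\phi(x)=\|E_Kx\|$ is convex, and $Q=\mathbb E[\nabla\phi(x)x^\top]\Sigma^{-1}$. For smooth mollifications of $\phi$, Gaussian integration by parts identifies this expression with an expected Hessian. Passing to the limit shows that $Q$, and hence $P$, is symmetric positive semidefinite. Also, $P=Q+A_K^\top PA_K$.

If $v$ is centered and jointly Gaussian with $x$, then $\mathbb E[v\mid x]$ is linear in $x$, so $\mathbb E\langle y,v\rangle=\mathbb E\langle Dx,v\rangle$. Taking $v=z$ gives
$$\mathrm{LIN}_1=\operatorname{tr}(Q\Sigma)=\operatorname{tr}(PW).\tag{5}$$

Now perturb $K$ in a direction $\Delta$, keeping the noise fixed. The stationary state $x_t=\sum_{j\ge0}A_K^jw_{t-1-j}$ is differentiable in $L^2$, and the derivatives satisfy
$$\dot x_{t+1}=A_K\dot x_t+B\Delta x_t,\qquad \dot z=E_K\dot x+(0,\Delta x).$$
Since the norm is Lipschitz and almost surely differentiable at $z$, the derivative of $J_1$ is
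$$\mathbb E\langle y,\dot z\rangle=\mathbb E\,x^\top Q\dot x+\mathbb E\,x^\top D_u^\top\Delta x.$$
Stationarity of $\mathbb E\,x_t^\top P\dot x_t$ gives $\mathbb E\,x^\top Q\dot x=\mathbb E\,x^\top A_K^\top PB\Delta x$. The derivative therefore equals $\operatorname{tr}((D_u+B^\top PA_K)^\top\Delta\Sigma)$.

This vanishes for all $\Delta$. Hence $D_u=-B^\top PA_K$ and $D_x=Q-K^\top D_u=P-A^\top PA_K$. For all $\xi$ and $z'=(x',u')$, we obtain
$$\langle D\xi,z'\rangle=\xi^\top Px'-(A_K\xi)^\top P(Ax'+Bu').\tag{6}$$

*Step 3: A seminorm that controls the future.* Define
$$N(\xi)=\sup_{j\ge0}\|DA_K^j\xi\|_*,\qquad\mu=\mathbb E\,N(x).$$
Then $N(A_K\xi)\le N(\xi)$, and $\mu>0$ by (5). Moreover,
$$\|D\xi\|_*\le\mathbb E|x^\top\Sigma^{-1}\xi|\le|\xi|_\Sigma.$$
Together with (4), this gives $\mu\le\sqrt d$.

For a second bound, view $y$ as a function of $\Sigma^{-1/2}x$. Its linear part is $Dx$, so $\mathbb E\|Dx\|_*\le\mathcal K$ by Lemma 1(ii). By (G1), each $\|DA_K^jx\|_*$ also has mean at most $\mathcal K$. Each is a $1$-Lipschitz function of $\Sigma^{-1/2}x$.

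Let $H=\lceil\tau\log d\rceil\le d\tau$. By (4), the terms with $j\ge H$ are at most $|x|_\Sigma/\sqrt d$. Applying (G2) to the remaining terms yields
$$\mu\le\min\big\{\sqrt d,\ \mathcal K+1+\sqrt{2\log(d\tau)}\big\}.\tag{7}$$

*Step 4: A bounded dual process.* Put $R=12\mu$ and $\xi_0=0$, and let
$$\xi_{t+1}=A_K\xi_t+\chi_tw_t,\qquad\chi_t=\mathbf 1\{N(\xi_t)\le R\}\,\mathbf 1\{N(w_t)\le R\}.$$
If $\chi_t=1$, then $N(\xi_{t+1})\le2R$. Otherwise, $N(\xi_{t+1})\le N(\xi_t)$. Thus $\|D\xi_t\|_*\le N(\xi_t)\le2R$ at all times. The series defining $P$ shows that $P\xi_t$ and $PA_K\xi_t$ are uniformly bounded as well.

We compare $\xi_t$ with a Gaussian vector, in the spirit of an argument of Maurey (see Eldan and Lehec, 2014). Take independent random signs $\varepsilon_t$ and set
$$\tilde w_t=\chi_tw_t+(1-\chi_t)\varepsilon_tw_t.$$
Given the past, $\chi_t$ is an even function of $w_t$, so $\tilde w_t$ has law $\mathcal N(0,W)$. The $\tilde w_t$ are therefore independent Gaussians. The vector $\sum_{s<t}A_K^{t-1-s}\tilde w_s$ has covariance at most $\Sigma$, and its average over the signs is $\xi_t$. Jensen's inequality and (G1) give $\mathbb E\,N(\xi_t)\le\mu$. Similarly, $\mathbb E\,N(w_t)\le\mu$.

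By Markov's inequality, each of the two indicators in $\chi_t$ vanishes with probability at most $1/12$. Since $P\succeq0$, we have $\mathbb E(w_t^\top Pw_t)^2\le3\operatorname{tr}(PW)^2$. Independence, the Cauchy–Schwarz inequality and (5) now give
$$\mathbb E[\chi_tw_t^\top Pw_t]\ge\tfrac{11}{12}\Big(1-\sqrt{3/12}\Big)\operatorname{tr}(PW)=\tfrac{11}{24}\mathrm{LIN}_1.\tag{8}$$

*Step 5: Testing an arbitrary policy.* Let $J_1(\pi)<\infty$, and let $z'_t$ be the trajectory of $\pi$ under the same noise. Both $w_t$ and $\chi_tw_t$ have conditional mean zero given the past and the seed. Hence (6) implies
$$\mathbb E\langle D\xi_t,z'_t\rangle=\mathbb E\,\xi_t^\top Px'_t-\mathbb E\,\xi_{t+1}^\top Px'_{t+1}+\mathbb E[\chi_tw_t^\top Pw_t].$$
Summing and using (8),
$$2R\sum_{t<T}\mathbb E\|z'_t\|\ge\tfrac{11}{24}T\,\mathrm{LIN}_1-\mathbb E\,\xi_T^\top Px'_T.$$
There is a subsequence on which $\mathbb E|x'_T|$ is bounded, and on it the last term is bounded. Dividing by $T$ gives $\mathrm{LIN}_1\le53\mu\,J_1(\pi)$. Conclude with (7) and $\mathcal K\ge1$. ∎

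**Proof of Corollary 1.** We use the known-cost result of Plevrakis and Hazan (2020, Theorem 1 and Section 4). Under the stated assumptions, their polynomial-time algorithm has regret $\widetilde O(\sqrt T)$ with high probability. The regret is measured against the long-run cost of all policies
$$u_t=\sum_{j<H}M_jw_{t-1-j},\qquad\sum_{j<H}\|M_j\|_{\rm op}\le G_0.$$
Here $H$ is a large polylogarithmic multiple of $1/\gamma$, and the bound is polynomial in $d,\kappa,\beta,1/\gamma$ and $G_0$.

The gain $K=0$ gives $\mathrm{LIN}_1^2\le n\kappa^2/\gamma$, so $\tau\le\bar\tau:=2n\kappa^2/(\gamma\alpha^2)$. Step 1 above also applies without smoothing the norm. By (3) and (4), the best gain satisfies
$$\|KA_K^j\|_{\rm op}\le\bar\tau e^{-j/(2\bar\tau)}.$$
Run the algorithm with $G_0=3\bar\tau^2$ and with $1/\bar\tau\le\gamma$ in place of $\gamma$. Its comparator class contains $M_j=KA_K^j$.

In stationarity, the actions of this comparator differ from those of $K$ by at most $3\sqrt n\,\bar\tau^2e^{-H/(2\bar\tau)}$ in $L^2$. The states differ by at most $\beta\kappa^2/\gamma$ times that amount. Its cost is therefore at most $\mathrm{LIN}_1+1/T$. Apply Theorem 3 and Lemma 1(ii). ∎

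### A.4 Lower Bounds

**Proof of Theorem 4.** Take $A=0$, $B=0$ and $W=I_n$. For $S\subseteq[n]$ and $v\in\mathbb R^n$, write $v^S=\prod_{j\in S}v_j$. Given a family $\mathcal S$ of sets of size at least two, index the actions by $\mathcal S$ and define
$$\|(x,u)\|=\max_{\varepsilon\in\{\pm1\}^n}\Big|\frac1{\sqrt n}\sum_jx_j\varepsilon_j+\sum_{S\in\mathcal S}u_S\varepsilon^S\Big|.$$
This is a norm because the Walsh characters are linearly independent.

*Linear policies.* For $s\in\{\pm1\}^n$, the map $(x,u)\mapsto((s_jx_j)_j,(s^Su_S)_S)$ is an isometry. The law of $x$ is also invariant under sign changes. Hence the gain with entries $s^Ss_jK_{Sj}$ has the same $J_1$ cost as $K$. These gains average to zero over $s$, because $|S|\ge2$. Jensen's inequality gives
$$J_p(K)\ge J_1(K)\ge\mathbb E\|(x,0)\|=\sqrt{2n/\pi}.$$

*A nonlinear policy.* Following Bourgain, we randomly sparsify the product
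$$f(\varepsilon)=\operatorname{Im}\prod_j\Big(1+\frac{ix_j\varepsilon_j}{\sqrt n}\Big)=\frac1{\sqrt n}\sum_jx_j\varepsilon_j+\sum_{|S|\ge2}a_Sx^S\varepsilon^S.$$
Here $|a_S|\le n^{-|S|/2}$, so $\sum_{|S|=k}a_S^2\le1/k!$. Also,
$$\mathbb E\max_\varepsilon f(\varepsilon)^2\le\mathbb E\prod_j(1+x_j^2/n)\le e.$$

Include each $S$ of size $k\ge2$ in $\mathcal S$ independently with probability $r_S=\min\{1,n2^k/k!\}$, and let $\delta_S$ be its indicator. Use the policy $u_S=a_Sx^S/r_S$. The polynomial inside the norm differs from $f$ by
$$h(\varepsilon)=\sum_{S:\,r_S<1}(\delta_S/r_S-1)\,a_Sx^S\varepsilon^S.$$
By symmetrization, replacing $\delta_S/r_S-1$ by $\delta_S/r_S$ times independent random signs bounds $\mathbb E\max_\varepsilon h^2$ up to a factor four. The maximum of $2^n$ Rademacher sums of variance $v$ has second moment $\lesssim nv$. Applying this conditionally on $x$ and $\delta$ gives
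$$\mathbb E\max_\varepsilon h(\varepsilon)^2\lesssim n\sum_{S:\,r_S<1}\frac{a_S^2}{r_S}\le\sum_{k\ge2}2^{-k}\le1.$$
Furthermore,
$$\mathbb E|\mathcal S|\le n\sum_k\frac{(2n)^k}{(k!)^2}\le ne^{2\sqrt{2n}}.$$
By Markov's inequality, one family satisfies both bounds up to a factor three. For this family, $d\le e^{O(\sqrt n)}$ and $\mathrm{OPT}_2\lesssim1$, which covers $p\le2$.

For $p>2$, choose an action minimizing $\|(x,u)\|$. The minimum is a seminorm of $x$, is at most $|x|$, and has mean $\lesssim1$. Fact (G2) gives $\mathrm{OPT}_p\lesssim\sqrt p$. ∎

**Proof of Theorem 5.** Set
$$L=3^k,\qquad a=e^{1/L},\qquad\theta_j=2\pi\,3^{j-1}/L,\qquad\lambda_j=ae^{i\theta_j}\quad(1\le j\le k).$$
An action is a function $u:\{\pm1\}^b\to\mathbb R$. Write $\operatorname{avg}_\varepsilon$ for the uniform average on this cube, and let $\Gamma u=\operatorname{avg}_\varepsilon u(\varepsilon)\varepsilon$. The state consists of $x^{(1)},\dots,x^{(k)}\in\mathbb C^b\cong\mathbb R^{2b}$. Take $W=I$ and
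$$x^{(j)}_{t+1}=\lambda_jx^{(j)}_t+\Gamma u_t+w^{(j)}_t,\qquad\|(x,u)\|=\operatorname{avg}_\varepsilon|u(\varepsilon)|+\frac{|x|}{L\sqrt k}.$$
The dimension and the assertion about $b=1$ are immediate.

*Step 1: Linear policies.* Let $K$ be stabilizing. Let $v$ be one of the $2kb$ real basis vectors, lying in coordinate $l$ of mode $j$, and put $h_{v,s}=KA_K^sv$. The noiseless trajectory from $v$ tends to zero, while $|\lambda_j|>1$. Therefore
$$v^{(j)}+\sum_{s\ge0}\lambda_j^{-1-s}\,\Gamma h_{v,s}=0.$$
Let $r_v(\varepsilon)=(\sum_sh_{v,s}(\varepsilon)^2)^{1/2}$. Taking the modulus of coordinate $l$ and applying Cauchy–Schwarz in $s$ gives
$$\operatorname{avg}_\varepsilon r_v(\varepsilon)\ge\sqrt{a^2-1}\ge\sqrt{2/L}.$$
In stationarity, $u(\varepsilon)$ is a centered Gaussian with variance $\sum_vr_v(\varepsilon)^2$. By Minkowski's inequality,
$$J_p(K)\ge\sqrt{\tfrac2\pi}\operatorname{avg}_\varepsilon\Big(\sum_vr_v(\varepsilon)^2\Big)^{1/2}\ge\sqrt{\tfrac2\pi}\Big(\sum_v(\operatorname{avg}_\varepsilon r_v)^2\Big)^{1/2}\gtrsim\sqrt{\frac{kb}L}.\tag{9}$$

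*Step 2: A nonlinear policy.* For $v\in\mathbb R^b\setminus\{0\}$, define
$$f_v(\varepsilon)=|v|\operatorname{Im}\prod_l\big(1+iv_l\varepsilon_l/|v|\big),$$
and let $f_0=0$. For complex $v$, let $f_v=f_{\operatorname{Re}v}+if_{\operatorname{Im}v}$. Then $\Gamma f_v=v$ and $|f_v(\varepsilon)|\le\sqrt e\,|v|\le2|v|$.

Divide time into blocks of length $L$. At the start of a block, observe $x$ and set $M=2\max_j|x^{(j)}|$. If $M=0$, play zero throughout the block. Otherwise, at step $s=0,\dots,L-1$, play
$$u_s(\varepsilon)=a^{s+1}\frac{2M}L\prod_{j=1}^k\Big(1-\frac{\operatorname{Re}\big(f_{x^{(j)}}(\varepsilon)e^{i\theta_j(s+1)}\big)}M\Big).$$
Each factor lies in $[0,2]$. The integers $\sum_j\eta_j3^{j-1}$, for $\eta\in\{-1,0,1\}^k$, are distinct modulo $L$. As a function of $s+1$, the product therefore has mean one and Fourier coefficient $-f_{x^{(j)}}(\varepsilon)/(2M)$ at frequency $\theta_j$. For every $\varepsilon$, it follows that
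$$\sum_s\lambda_j^{-1-s}u_s(\varepsilon)=-f_{x^{(j)}}(\varepsilon),\qquad\sum_s|u_s(\varepsilon)|\le2eM,\qquad|u_s(\varepsilon)|\le2^k\,\frac{2eM}L.\tag{10}$$

*Step 3: Its cost.* Applying $\Gamma$ to the first identity in (10) shows that each block cancels its initial state exactly. The next block starts from the accumulated noise, which is Gaussian with covariance at most $e^2LI$. By (G2),
$$\mathbb EM^2\lesssim L(b+\log k).$$
The two inequalities in (10) give
$$\frac1L\sum_s\big(\operatorname{avg}_\varepsilon|u_s(\varepsilon)|\big)^p\le2^{k(p-1)}(2eM/L)^p.$$

Bessel's inequality gives $|\Gamma f|\le\max_\varepsilon|f(\varepsilon)|$. Together with (10), this shows that within a block each mode has size $\lesssim M$ plus its newly accumulated noise. Thus $\mathbb E|x_t|^2\lesssim kL(b+\log k)$ at all times. Combining the action and state costs, for $1\le p\le2$,
$$\mathrm{OPT}_p\lesssim2^{k/q}\sqrt{(b+\log k)/L}.\tag{11}$$
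This policy has finite quadratic cost. The system is thus stabilizable by Lemma 2, whose proof does not assume stabilizability. Dividing (9) by (11) proves the ratio.

Finally, $\alpha\ge\min\{2^{-b},(L\sqrt k)^{-1}\}$. Theorem 3 and (11) give $\mathrm{LIN}_1^2\lesssim d(b+\log k)$. For $b=\lceil\log_22k\rceil$, these bounds imply $\log\tau\lesssim k$. ∎

**Proof of Corollary 2.** Theorems 1 and 4 give the statement for fixed $p>1$. They also give $\log d\lesssim\rho_p(d)$ on $[1,2]$ and $\rho_p(d)\lesssim\log d+\sqrt q$ on $(1,2]$.

For a centered Gaussian vector $Y$, the Lipschitz constant of $\|Y\|$ in standard Gaussian coordinates is at most $\sqrt{\pi/2}\,\mathbb E\|Y\|$. Hence (G2) gives $J_2(K)\le2J_1(K)$. For $p\le2$, Theorem 3 then yields
$$\mathrm{LIN}_p\le2\,\mathrm{LIN}_1\lesssim\sqrt d\,\mathrm{OPT}_1\le\sqrt d\,\mathrm{OPT}_p.$$

For the remaining lower bound, use Theorem 5 with $b=\lceil\log_22k\rceil$ and the largest integer $k\le q$ such that $2kb+2^b\le d$. Then $k\gtrsim\min\{q,d/\log d\}$, and the ratio is $\gtrsim\sqrt k$. Dimensions too small for either construction are covered by $\rho_p(d)\ge1$. ∎

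**Proof of Proposition 1.** Take $A=0$, $B=0$ and $W=I_n$. An action consists of a scalar $t$ and a symmetric $n\times n$ matrix $U$. Define
$$Z=\begin{bmatrix}t&x^\top\\x&U\end{bmatrix},\qquad c=\operatorname{tr}Z+2(n+1)\max\{0,-\lambda_{\min}(Z)\}.$$
This cost is convex and positively homogeneous. It is at least the nuclear norm of $Z$ and at most $3(n+1)\|Z\|_{\rm F}$. Rescale the coordinates of $z$ so that $|z|=\|Z\|_{\rm F}$.

The policy $t=|x|$, $U=xx^\top/|x|$ makes $Z\succeq0$. Its cost is $2\,\mathbb E|x|\le2\sqrt n$.

For the lower bound, let $s=\operatorname{sign}(x)$ and $v=(1,-s)$. Since $|v|^2=n+1$,
$$c\ge\operatorname{tr}Z-v^\top Zv=2\sum_j|x_j|-\sum_{i\ne j}U_{ij}s_is_j.$$
If $U$ is affine in $x$, the last sum has mean zero: its constant part by independence, and its linear part by the symmetry $x\mapsto-x$. Every affine policy therefore costs at least $2n\sqrt{2/\pi}$. ∎
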